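\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DF}{\mathrm{DFBETA}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Influence and Accuracy in High-dimensional Estimation:\\ The Exact Trade-off}
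\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal trade-off, over \emph{all} estimators, between estimation error and the distribution of leave-one-out influences. The setting is a generalized linear model with Gaussian design, Gaussian prior and log-concave likelihood, in the limit $n\asymp d$. This is a high-dimensional form of Hampel's problem. Every estimator with bounded mean influence is dominated by a limit of message passing algorithms, both in error and in every increasing convex statistic of the influences. For the mean influence, the trade-off in linear regression is an explicit continued fraction, and convex ridge-regularized M-estimators with smooth bounded score are never optimal. Finally, every Bayes-optimal estimator must give almost every sample an influence at least as large as an explicit function of its label and margin.
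\end{abstract}

\section*{Introduction}

Is a training sample influential because of what it is, or because of the algorithm that was run on it? Let $\hat w$ be learned from $n$ samples, and $\hat w_{(i)}$ from the same samples without the $i$-th. \citet{cui} computed the limiting distribution of the influences $\DF_i=n\|\hat w-\hat w_{(i)}\|^2$ of a convex M-estimator when $n\asymp d$, and found that they are largest on average near the decision boundary. This describes one family of algorithms. We ask what the statistical problem itself imposes: \emph{how small can the influences of an accurate estimator be, and which samples must be influential whatever the algorithm?}

In fixed dimension, the first question is a founding problem of robust statistics \citep{hampel74,hampel86}. An asymptotically linear estimator is described by its influence function. Minimizing the variance under a bound on this function gives an M-estimator with a clipped likelihood score. When $n\asymp d$ this reduction is lost. Deleting a sample moves the residuals of all the others, and this indirect effect is as large as the direct one. The influence of a sample therefore depends on how the estimator uses the entire dataset.

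Our \textbf{main contributions} are as follows.
\begin{itemize}
\item We characterize the optimal trade-off between error and influence distribution over all measurable estimators, with no restriction on their form or running time. It is attained by message passing (Theorem \ref{thm:main}).
\item For the mean influence, we solve the problem explicitly in linear regression (Proposition \ref{prop:linear}). We also show that, unlike in fixed dimension, M-estimators do not solve it (Proposition \ref{prop:M}).
\item We prove a sharp lower bound on the influence of individual samples that holds for every Bayes-optimal estimator (Theorem \ref{thm:bayes}).
\end{itemize}

\subsection*{Related works}

\paragraph{Influence in high dimensions ---} The closest work is \citet{cui}, which builds on the leave-one-out analysis of \citet{elkaroui}. \citet{bean} and \citet{dm} optimize the error within families of M-estimators. These works give no lower bound on the influences of other estimators.

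\paragraph{Stability and memorization ---} \citet{clb} study minimax risk under stability constraints imposed on every dataset. They obtain rates for mean estimation and nonparametric regression, and an exact curve for a bounded scalar mean. \citet{feldman} shows that long-tailed data force memorization. \citet{cdk} and \citet{cb} show that optimal linear prediction can force a small training error. We obtain exact constants in the proportional regime, for the whole distribution of influences on typical data.

\paragraph{Optimality of message passing ---} Approximate message passing has the smallest error among first-order methods \citep{cmw} and, in rank-one matrix estimation, among polynomials of constant degree \citep{mw}. Here it is compared with all estimators, under two criteria at once. We borrow the idea of a basis indexed by trees from \citet{mw} and \citet{jp}. We also use the leave-one-out view of message passing \citep[see][]{bhx} and the cavity method for posteriors \citep{talagrand,ss}. Correlating an estimator with a centered function of one sample is the idea behind the score attack \citep{cwz}.

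\medskip
Section \ref{sec:main} states the trade-off, and Section \ref{sec:samples} turns to individual samples. All proofs are in the appendices.

\section{High-dimensional asymptotics of the optimal trade-off}\label{sec:main}

\subsection{Setting}

Let $\beta\sim\mathcal N(0,I_d/d)$. Given $\beta$, the dataset $\cD$ consists of $n$ independent samples $z_i=(x_i,y_i)$ with
\[
x_i\sim\mathcal N(0,I_d),\qquad y_i\sim p(\cdot\mid\ip{x_i}{\beta}).
\]
We write $X$ for the matrix with rows $x_i$, and let $n,d\to\infty$ along any sequence with $n/d\to\alpha\in(0,\infty)$. Throughout, $\xi\sim\mathcal N(0,1)$ and $y\sim p(\cdot\mid\xi)$.

\begin{assumption}\label{ass}
$\E[\xi\mid y]$ is not almost surely zero, and one of the following holds.
\begin{itemize}
\item[(A1)] $y$ takes finitely many values, and each function $p(y\mid\cdot)$ is log-concave.
\item[(A2)] $y=\xi+N+\sigma Z$ with independent summands, where $\sigma>0$, $Z\sim\mathcal N(0,1)$, and $N$ is log-concave or zero.
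\end{itemize}
\end{assumption}

This covers noiseless sign labels, logistic and probit labels, and linear regression. In both cases $p$ is bounded, and log-concave in $\xi$.

An \emph{estimator} is a measurable function $\hat w\in\R^d$ of $\cD$, together with measurable functions $\hat w_{(i)}$ of $\cD\setminus z_i$. Usually these all come from one learning rule. The estimators we construct do, but our lower bounds do not require it. Define
\[
\Err(\hat w)=\E\|\hat w-\beta\|^2,\qquad
\hat\nu=\frac1n\sum_i\delta_{\DF_i},\qquad
\mathcal I_\Psi(\hat w)=\E\int\Psi\,d\hat\nu .
\]
A \emph{penalty} is a function $\Psi(t)=\psi(\sqrt t)$ with $\psi:\R_+\to\R_+$ convex and nondecreasing. Examples are $t^a$ for $a\ge1/2$, and $(t-c)_+$. For $\Psi(t)=t$ we write $\mathcal I(\hat w)$ and speak of the \emph{mean influence}.

\subsection{Message passing schemes}

A function $\varphi(y,r)$ is \emph{admissible} if it is measurable, smooth in $r$, and bounded together with each of its $r$-derivatives, uniformly in $y$. A \emph{scheme} is a finite list of admissible functions $\varphi_1,\dots,\varphi_k$. It defines the message passing iteration \citep{rangan}
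\begin{equation}\label{eq:amp}
u_{t,i}=\varphi_t(y_i,r_{1,i},\dots,r_{t-1,i}),\qquad
B_t=\frac1dX^\top u_t-\sum_{s=1}^{t-1}b_{ts}B_s,\qquad r_t=XB_t-u_t .
\end{equation}
Its output is $\hat w=B_k$, and $\hat w_{(i)}$ is the output of the same iteration without sample $i$. The running time is $O(nd)$.

The constants $b_{ts}$ come from state evolution. Let $(\xi,\omega_1,\dots,\omega_k)$ be a centered Gaussian vector, independent of $y$ given $\xi$, and put $f_t=\varphi_t(y,\omega_1,\dots,\omega_{t-1})$. Recursively, set
\begin{equation}\label{eq:se}
b_{ts}=\alpha\E\partial_s\varphi_t,\qquad
\E\xi\omega_t=m_t:=\alpha\E\xi f_t-\sum_s b_{ts}m_s,\qquad
\E\omega_s\omega_t=m_sm_t+\alpha\E f_sf_t .
\end{equation}
Influences are described by a second recursion, whose terms are functions of $(y,\omega)$:
\begin{equation}\label{eq:gamma}
\Gamma_{tt'}=\alpha f_tf_{t'}+\sum_{s<t,\;s'<t'}\alpha\E[\partial_s\varphi_t\,\partial_{s'}\varphi_{t'}]\;\Gamma_{ss'} .
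\end{equation}
The first term is the direct effect of a sample, and the sum is its effect through the other samples. The \emph{profile} of the scheme is the pair
\[
\mathsf e=(1-m_k)^2+\alpha\E f_k^2,\qquad \nu=\mathrm{Law}(\Gamma_{kk}).
\]
Let $\mathcal A$ be the closure of the set of profiles, using the Wasserstein distance $W_1$ for $\nu$. This set depends only on $\alpha$ and $p$.

\subsection{Optimal influence distributions}

\begin{theorem}[Exact trade-off]\label{thm:main}
Under Assumption \ref{ass}, the following hold.
\begin{enumerate}
\item[(i)] A scheme with profile $(\mathsf e,\nu)$ satisfies $\Err(\hat w)\to\mathsf e$ and $\E W_1(\hat\nu,\nu)\to0$. Every $(\mathsf e,\nu)\in\mathcal A$ is attained in this sense by a sequence of schemes.
\item[(ii)] For any sequence of estimators with bounded error and bounded mean influence, there is a pair $(\mathsf e,\nu)\in\mathcal A$ such that
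\[
\mathsf e\le\limsup\Err(\hat w),\qquad
\int\Psi\,d\nu\le\limsup\mathcal I_\Psi(\hat w)\quad\text{for every penalty }\Psi .
\]
\end{enumerate}
\end{theorem}

A single pair serves all penalties in (ii). Applying the theorem along subsequences gives two forms of the solution to Hampel's problem. First, if $t/C-C\le\Psi(t)\le C(1+t)$ for some $C$, then
\begin{equation}\label{eq:value}
\lim_{n,d\to\infty}\ \inf_{\hat w}\big\{\Err(\hat w)+\mathcal I_\Psi(\hat w)\big\}
=\inf_{\text{schemes}}\big\{(1-m_k)^2+\alpha\E f_k^2+\E\Psi(\Gamma_{kk})\big\}.
\end{equation}
Second, consider estimators whose influences are asymptotically at most $c$, in the sense that $\E\int(t-c)_+d\hat\nu\to0$. Their smallest limiting error is $\min\{\mathsf e:(\mathsf e,\nu)\in\mathcal A,\ \nu([0,c])=1\}$.

The proof projects an arbitrary estimator onto the closed span of all schemes. The main difficulty is to show that this $L^2$ projection also reduces influences, which are differences of order $n^{-1/2}$. We do so by writing weighted averages of influences as inner products with vectors that message passing can compute when given $\beta$. We then show that the posterior means of these vectors can be computed by message passing without $\beta$.

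Write $R(\mu)$ for the value \eqref{eq:value} when $\Psi(t)=\mu t$, with $\mu>0$.

\begin{proposition}[Linear regression]\label{prop:linear}
If $y=\xi+\sigma Z$, then $R$ is the unique function from $(0,\infty)$ to $(0,1]$ that satisfies
\begin{equation}\label{eq:cf}
\frac1{R(\mu)}=1+\frac{\alpha}{(1+\mu)\Big(\sigma^2+R\big(\frac{\mu}{1+\mu}\big)\Big)} .
\end{equation}
Iterating \eqref{eq:cf} gives a geometrically convergent continued fraction.
\end{proposition}

At $\mu=0$, equation \eqref{eq:cf} reduces to the usual fixed point equation for the error of optimally tuned ridge regression. For $\mu>0$, the proof shows that the optimum uses linear updates whose step size changes at each iteration. An M-estimator, by contrast, is the fixed point of a single update. This has a cost for every label model.

\begin{proposition}[M-estimators are suboptimal]\label{prop:M}
Let $\lambda>0$, and let $L(r,y)$ be convex in $r$ with $\partial_rL$ admissible. Let $\hat w$ minimize $\frac1n\sum_jL(\ip{x_j}{w},y_j)+\frac\lambda2\|w\|^2$, and let $\hat w_{(i)}$ be the same rule on $n-1$ samples. Under Assumption \ref{ass}, for every $\mu>0$,
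\[
\liminf\big\{\Err(\hat w)+\mu\,\mathcal I(\hat w)\big\}>R(\mu).
\]
\end{proposition}

\begin{remark}\label{rem:ridge}
For the square loss, the gap can be an arbitrarily large factor. In linear regression with $\alpha=\mu=1$, ridge regression has $\lim(\Err+\mathcal I)\ge1/4$ for all $\lambda,\sigma>0$, whereas $R(1)\to0$ as $\sigma\to0$.
\end{remark}

\section{Consequences for individual samples}\label{sec:samples}

At the smallest possible error, the lower bound holds sample by sample. For $q\in[0,1)$, put $v=1-q$ and write $\xi=\omega+\sqrt v\,Z'$, where $\omega\sim\mathcal N(0,q)$ and $Z'\sim\mathcal N(0,1)$ are independent. Define
\[
g_q(y,\omega)=\partial_\omega\log\E_{Z'}\,p(y\mid\omega+\sqrt vZ'),\qquad J(q)=\E g_q^2 .
\]
From now on $q$ denotes the unique solution of
\begin{equation}\label{eq:q}
q=\alpha(1-q)J(q).
\end{equation}
Then $v=1-q$ is the limiting Bayes error, and $\kappa:=\alpha v^2\E(\partial_\omega g_q)^2\le q<1$ (Lemma \ref{lem:scalar}). Set
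\[
\Gamma_\star(y,\omega)=\frac{\alpha v^2}{1-\kappa}\,g_q(y,\omega)^2 .
\]

\begin{theorem}[Unavoidable influence]\label{thm:bayes}
Under Assumption \ref{ass}, consider any sequence of estimators with $\Err(\hat w)\to v$ and $\frac1n\sum_i\Err(\hat w_{(i)})\to v$. For every $\eta>0$, the fraction of indices $i$ with
\[
\DF_i<\Gamma_\star\big(y_i,\ip{x_i}{\hat w_{(i)}}\big)-\eta
\]
tends to zero in probability. There is such a sequence for which the fraction with $|\DF_i-\Gamma_\star(y_i,\ip{x_i}{\hat w_{(i)}})|>\eta$ tends to zero for every $\eta>0$.
\end{theorem}

No stability of the estimator is assumed here.

\paragraph{Margins ---} Take sign labels, and let $\phi,\Phi$ be the standard normal density and distribution function. With $t=\omega/\sqrt v$,
\[
\Gamma_\star(y,\omega)=\frac{\alpha v}{1-\kappa}\frac{\phi(t)^2}{\Phi(yt)^2},\qquad
\E[\Gamma_\star\mid\omega]=\frac{\alpha v}{1-\kappa}\frac{\phi(t)^2}{\Phi(t)\Phi(-t)} .
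\]
The first expression decreases with the signed margin $y\omega$. The second decreases with $|\omega|$, because $\phi/\Phi$ is $1$-Lipschitz. \citet{cui} observed both patterns for logistic regression and related them to margin-based active learning. By Theorem \ref{thm:bayes}, they also describe the least influence that any optimal learner can assign. Since $\Gamma_\star>0$, no optimal learner can give vanishing influence to a positive fraction of the samples.

\subsection*{Conclusions}

In the proportional regime, the best compromise between accuracy and leave-one-out influence is the value of a Gaussian variational problem, and message passing attains it. At the Bayes error, the least possible influence of a sample is fixed by its label and margin.

\paragraph{Perspectives ---} Outside linear regression with mean influence, and the Bayes endpoint, we have no closed form for this variational problem. Our influence caps hold for all but a vanishing fraction of samples in typical datasets. A cap valid on every dataset may cost more. The proofs also use the optimality of message passing for the error alone, so models with a computational gap need new ideas.

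\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{Notations and external results}

A \emph{program} is a scheme with two more freedoms.
\begin{itemize}
\item The functions $\varphi_t$ may take $r_0=X\beta$ as a further smooth argument. We put $B_0=\beta$, $u_0=0$ and $\omega_0=\xi$. The sums in \eqref{eq:amp}--\eqref{eq:gamma} still start at $1$.
\item The samples may be split, independently of the data, into finitely many blocks of sizes $(\alpha_b+o(1))d$, and $\varphi_t$ may depend on the block. Each $\alpha\E$ in \eqref{eq:se}--\eqref{eq:gamma} then stands for $\sum_b\alpha_b\E_b$, where $\E_b$ uses the functions of block $b$.
\end{itemize}
Two programs run side by side form a program. A linear combination of $B_1,\dots,B_k$ is itself an iterate, obtained from the same combination of the $\varphi_t$.

Besides textbook facts, we use three results.

\medskip\noindent\textbf{(E1)} \citep[Theorem 2.10, Remark 2.12 and Appendix F]{yang}. Start from independent Gaussian vectors with i.i.d.\ coordinates and matrices with i.i.d.\ $\mathcal N(0,1/d)$ entries, all dimensions being proportional to $d$. Apply a fixed finite sequence of polynomially bounded coordinatewise maps and of multiplications by the matrices or their transposes. Then coordinate averages of polynomially bounded functions of the resulting vectors converge almost surely to expectations over scalar variables, defined as follows. A product $Wx$ is represented by a centered Gaussian plus a correction. The Gaussians of $Wx$ and $Wx'$ have covariance $\lim\ip{x}{x'}/d$. They are independent of the initial vectors and of the Gaussians of other matrices, including $W^\top$. The correction is $\sum_hc_hh$, summed over earlier products $W^\top h$. Here $c_h$ is $\dim(x)/d$ times the expected derivative of $x$ with respect to the Gaussian of $W^\top h$, defined by Stein's formula if necessary. No nondegeneracy is required.

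\medskip\noindent\textbf{(E2)} \citep[Theorems 1 and 2]{barbier}. Let $\beta'$ be a sample from the posterior. For almost every $\alpha$, $|\ip{\beta'}{\beta}|$ converges in probability to a critical point of the replica-symmetric potential. For our prior, such a point either equals $1$ or solves \eqref{eq:q}. The result applies to discrete labels and to labels with additive Gaussian noise, so it covers (A1) and (A2).

\medskip\noindent\textbf{(E3)} \citep{bl}. A probability density proportional to a log-concave function times a Gaussian density of covariance $cI$ has covariance at most $cI$. In particular, $\Cov(\beta\mid\cD)\preceq I_d/d$.

\subsection{Leave-one-out analysis of programs}

A superscript $(i)$ denotes the run without sample $i$. Put $\Delta_iB_t=B_t-B_t^{(i)}$ and $r_{\cdot i}=(r_{t,i})_t$.

\begin{lemma}\label{lem:loo}
For any program, the following hold.
\begin{enumerate}
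\item[(a)] $\ip{B_s}{B_t}\to\E\omega_s\omega_t$ in every $L^p$. On each block, averages of polynomially bounded functions of $(y_i,r_{\cdot i})$ converge in probability to their expectations at $(y,\omega)$.
\item[(b)] $\sqrt d\,\|\Delta_iB_t\|$ is bounded in every $L^p$, and in every $L^p$,
\[
r_{t,i}-\ip{x_i}{B_t^{(i)}}\to0,\qquad n\ip{\Delta_iB_t}{\Delta_iB_{t'}}-\Gamma_{tt'}(y_i,r_{\cdot i})\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The $\varphi_t$ are bounded and Lipschitz. By induction, $\|B_t\|$ and $\sqrt d\|\Delta_iB_t\|$ are therefore bounded by polynomials in $\|X\|/\sqrt d$ and $\|\beta\|$. So it suffices to prove convergence in probability.

(a) Apply (E1) with one matrix for each block. The terms subtracted in \eqref{eq:amp} cancel the corrections, except for the one along $\beta$, which equals $m_t\beta$ by Stein's formula. This gives \eqref{eq:se}.

(b) On the data without sample $i$, define for each $l\le k$ the linearized iteration
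\begin{equation}\label{eq:tangent}
\dot u_t^l=\sum_s\mathrm{diag}(\partial_s\varphi_t)\,\dot r_s^l,\qquad
\dot B_t^l=\mathbf 1_{t=l}\frac{x_i}{\sqrt d}+\frac1dX^\top\dot u_t^l-\sum_sb_{ts}\dot B_s^l,\qquad
\dot r_t^l=X\dot B_t^l-\dot u_t^l .
\end{equation}
The derivatives are evaluated along the run without $i$. The vector $x_i$ is an independent Gaussian input, so (E1) applies again. Dotted vectors are odd in $x_i$. Hence their limiting inner products with undotted vectors vanish, and so do their corrections along undotted vectors. The remaining corrections cancel as in (a). The limits of the $\dot r$ are thus centered Gaussians independent of $(y,\omega)$. We obtain $\ip{x_i/\sqrt d}{\dot B_t^l}\to\mathbf 1_{t=l}$ and
\begin{equation}\label{eq:K}
\ip{\dot B_t^l}{\dot B_{t'}^{l'}}\to K_{tt'}^{ll'}=\mathbf 1_{t=l}\mathbf 1_{t'=l'}+\sum_{s,s'}\alpha\E[\partial_s\varphi_t\,\partial_{s'}\varphi_{t'}]\,K_{ss'}^{ll'} .
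\end{equation}
The vectors $d^{-1/2}\sum_lu_{l,i}(\dot u^l_t,\dot B^l_t,\dot r^l_t)$ satisfy the equations for the difference between the runs with and without $i$, up to the Taylor remainders of the $\varphi_t$. These remainders have squared norm at most $Cd^{-2}\sum_{j,s,l}(\dot r^l_{s,j})^4=O_P(1/d)$. By induction and the Lipschitz property,
\begin{equation}\label{eq:lin}
\Big\|\Delta_iB_t-d^{-1/2}\sum_lu_{l,i}\dot B_t^l\Big\|=O_P(1/d).
\end{equation}
Hence $\ip{x_i}{\Delta_iB_t}-u_{t,i}\to0$, which is the first claim. The second follows because $\alpha\sum_{l,l'}f_lf_{l'}K^{ll'}_{tt'}$ solves \eqref{eq:gamma}.
\end{proof}

This proves Theorem \ref{thm:main}(i) for a fixed scheme. Limit points of profiles are attained by letting the scheme change slowly enough with $d$.

\subsection{The limiting Hilbert space}

\begin{lemma}\label{lem:scalar}
For every $q\in[0,1)$, we have $-1/v\le\partial_\omega g_q\le0$ and $\E\partial_\omega g_q=-J(q)$. The function $J$ is continuous and nondecreasing. Equation \eqref{eq:q} has a unique solution. At this solution $q\in(0,1)$, $\kappa\le q$, and the Bayes error tends to $v$.
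\end{lemma}

\begin{proof}
Let $V=\mathrm{Var}(\xi\mid y,\omega)$. By (E3), $V\le v$. Differentiation gives $g_q=(\E[\xi\mid y,\omega]-\omega)/v$ and $\partial_\omega g_q=(V-v)/v^2$. So $J=(v-\E V)/v^2=-\E\partial_\omega g_q$, and $\E(\partial_\omega g_q)^2\le J/v$.

Put $s=1/v$. Then $\omega$ is a Gaussian observation of $\xi$ with signal-to-noise ratio $s-1$, so $d\E V/ds=-\E V^2$ \citep{gwsv}. Therefore
\[
\frac{dJ}{ds}=\E(1-sV)^2\ge0,\qquad \frac{d(vJ)}{ds}=\E[sV^2-V]\le0 .
\]
Since $J(0)>0$, the function $q\mapsto q/((1-q)J(q))$ is continuous and strictly increasing from $0$. Hence \eqref{eq:q} has at most one solution, which depends continuously on $\alpha$ and satisfies $\kappa\le\alpha vJ=q$.

By (E3), $\ip{\beta'}{\beta}-\|\E[\beta\mid\cD]\|^2\to0$ in $L^2$. So the limit in (E2) is one minus the limiting Bayes error. Under (A1) or (A2), the mutual information between $\beta$ and $\cD$ is $O(n)$. By the Gaussian rate-distortion bound, the Bayes error stays away from zero. Thus, for almost every $\alpha$, the limit in (E2) solves \eqref{eq:q}. Continuity in $\alpha$ and monotonicity of the Bayes error in $n$ extend the conclusion to every $\alpha$.
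\end{proof}

Enlarge the probability space by a second dataset $(z_i')$ with the same $\beta$, and by independent uniform marks $\tau_i\in[0,1]$. For $\eps\in(0,1)$, let $I=\{i:\tau_i\le\eps\}$.

Fix a nonprincipal ultrafilter on the sequence of dimensions, and write $\Lim$ for limits along it. Let $\cU$ be the Hilbert space of $L^2$-bounded sequences of random vectors in $\R^d$, modulo null sequences, with inner product $\Lim\E\ip{F}{F'}$. Inner products and norms of elements of $\cU$ are understood in this sense. Conditional expectation given $\cD$ is an orthogonal projection $P$ on $\cU$. We put $\hat\beta=P\beta$, and define three closed subspaces $\cH\subset\cK\subset\cK_\eps$:
\begin{itemize}
\item $\cH$ is spanned by the outputs of schemes;
\item $\cK$ is spanned by $\beta$ and the outputs of one-block programs on $\cD$;
\item $\cK_\eps$ is spanned by $\beta$ and the outputs of programs on $\cD$ with blocks $I^c$ and $I$.
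\end{itemize}

Let $(\omega(F))_{F\in\cU}$ be the centered Gaussian process with covariance $\ip{F}{F'}$. Put $\xi=\omega(\beta)$, and draw $y\sim p(\cdot\mid\xi)$. By Lemma \ref{lem:loo}, the choice $\omega_t=\omega(B_t)$ realizes all state evolutions on one probability space.

For one-block programs, define $Gf_t=B_t-m_t\beta$. By \eqref{eq:se}, $Gf\perp\beta$ and $\ip{Gf}{Gf'}=\alpha\E ff'$. The variables $f_t$ form a dense subspace of $L^2(y,\omega|_\cK)$. Hence $G/\sqrt\alpha$ extends to a unitary map from that space onto $\cK\cap\beta^\perp$. In the same way, the $f_t$ of schemes are dense in $L^2(\cO)$, where $\cO=\sigma(y,\omega|_\cH)$.

We call $f=\varphi(y,\xi,\omega(F_1),\dots,\omega(F_l))$ \emph{regular} if $\varphi$ is $C^1$ in its last $l$ arguments, and $f$ and these derivatives are square integrable. We then put $\nabla f=\sum_j\partial_j\varphi\,F_j$. If $\varphi$ does not depend on its argument $\xi$ and all $F_j$ lie in a subspace, we say that $f$ is \emph{regular over} that subspace. In that case $\varphi$ and its gradient can be approximated in $L^2$ by an admissible function and its gradient. To see this, cut $\varphi$ off outside a large ball, restrict it to the labels for which its $C^1$ norm on the ball is below a large constant, and mollify.

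\begin{lemma}\label{lem:H}
Let $\hat\omega=\omega(\hat\beta)$ and $g=g_q(y,\hat\omega)$, and put $[f]=Gf+\alpha\E[gf]\,\beta$. Then $\cH=\{[f]:f\in L^2(\cO)\}$, the iterates of a scheme are $B_t=[f_t]$, and $\hat\beta=v[g]\in\cH$. For $f$ regular over $\cH$,
\begin{equation}\label{eq:stein}
\E gf=\E\xi f-\E\ip{\nabla f}{\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\beta$ be the projection of $\beta$ on $\cH$, and let $\bar q=\|\bar\beta\|^2$. Since $P\bar\beta=\bar\beta$, we have $\bar q\le q<1$. Put $\bar g=g_{\bar q}(y,\omega(\bar\beta))$. Given $\omega|_\cH$, the law of $\xi$ is $\mathcal N(\omega(\bar\beta),1-\bar q)$. Hence
\[
\E\xi f=\E\omega(\bar\beta)f+(1-\bar q)\E\bar gf,\qquad
\E\omega(\bar\beta)f=\E\ip{\nabla f}{\beta}+\bar q\,\E\bar gf .
\]
The second identity is Gaussian integration by parts, where $\bar g$ comes from differentiating the conditional density of $y$. This proves \eqref{eq:stein} with $\bar g$ in place of $g$.

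By \eqref{eq:se}, schemes therefore satisfy $m_t=\alpha\E\bar gf_t$. Taking closures gives the description of $\cH$, with $[\cdot]$ defined through $\bar g$. Next, $\ip{[\bar g]}{[f]}=(1+\alpha J(\bar q))\ip{\beta}{[f]}$ for all $f$, so $\bar\beta=[\bar g]/(1+\alpha J(\bar q))$. Taking the inner product with $\beta$ shows that $\bar q$ solves \eqref{eq:q}. Thus $\bar q=q$ and $\|\hat\beta-\bar\beta\|^2=q-\bar q=0$.
\end{proof}

\subsection{Posterior means of programs}

\begin{lemma}\label{lem:post}
$P\cK_\eps\subset\cH$.
\end{lemma}

\begin{proof}
All limits in this proof are taken along the ultrafilter. Fix a program with blocks $I^c$ and $I$. We show by induction on $t$ that $PB_t\in\cH$ and $\E\|\Cov(B_t\mid\cD)\|_F\to0$. The case $t=0$ is given by Lemma \ref{lem:H} and (E3).

\paragraph{Two replicas ---} A superscript $-$ denotes deletion of samples $1$ and $2$. Let $\E^-$ average over $\beta$ and the marks given $\cD^-$. Put $B^-=(B_s^-)_{0\le s<t}$ and $\bar B=\E^-B^-$. By Lemma \ref{lem:loo}, deleting two samples does not change an iterate as an element of $\cU$. Since $PB_s$ is a limit of scheme outputs, it is a limit of $\cD^-$-measurable vectors. Therefore $\bar B_s=PB_s$ in $\cU$. The law of total covariance then gives $\E\|\Cov(B^-_s\mid\cD^-)\|_F\to0$.

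Take two independent copies of $B^--\bar B$ given $\cD^-$. The Gram matrix of $\bar B$ and these two copies converges in probability to a deterministic block-diagonal matrix $\mathrm{diag}(\bar Q,\Sigma,\Sigma)$. Indeed, the off-diagonal blocks vanish by the Frobenius bound. The Gram matrix of $\bar B$ converges by approximation with schemes, and that of $B^-$ converges by Lemma \ref{lem:loo}. Note that $\Sigma_{00}=v>0$.

\paragraph{Restoring the two samples ---} For $i=1,2$, let $\tilde u_i=\varphi_t(y_i,x_i^\top B^-)$. Then $\tilde u_i-u_{t,i}\to0$ in $L^2$. With $p_i=p(y_i\mid\ip{x_i}{\beta})$, Bayes' formula reads
\[
\E[\,\cdot\mid\cD]=\E^-[\,\cdot\;p_1p_2]\big/\E^-[p_1p_2].
\]
For $a\in\{0,1\}$, define
\[
Z_a(y,w)=\E\big[p(y\mid w_0+\zeta_0)\,\varphi_t(y,w+\zeta)^a\big],
\]
where the average is over $\zeta\sim\mathcal N(0,\Sigma)$ and the block of the sample. A log-concave function has at most two discontinuities, and $\Sigma_{00}>0$. So $Z_a$ is continuous in $w$, and $Z_0>0$ for almost every label.

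Suppose for a moment that $y_1,y_2$ are independent of everything else, uniform under (A1) and standard Gaussian under (A2). For $a_1,a_2\in\{0,1\}$, we claim that
\[
\E^-\big[\tilde u_1^{a_1}\tilde u_2^{a_2}p_1p_2\big]-Z_{a_1}(y_1,x_1^\top\bar B)\,Z_{a_2}(y_2,x_2^\top\bar B)\to0\quad\text{in }L^2 .
\]
To see this, expand the square using two replicas, and integrate over $x_1,x_2,y_1,y_2$ and the marks of the two samples. The result is a bounded function of the Gram matrix. It is continuous at $\mathrm{diag}(\bar Q,\Sigma,\Sigma)$ and vanishes there.

The true law of $\cD$ has a density with respect to this auxiliary law that is bounded on each set $\{|y_1|,|y_2|\le M\}$, and the labels are tight. So convergence in probability also holds under the true law. Put $\chi=Z_1/Z_0$, which is bounded and continuous in $w$. We conclude that, in $L^2$,
\[
\E[u_{t,1}\mid\cD]-\chi(y_1,x_1^\top\bar B)\to0,\qquad \Cov(u_{t,1},u_{t,2}\mid\cD)\to0 .
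\]

\paragraph{Closing the induction ---} Approximate $\chi$ by an admissible function, and then each $\bar B_s$ by a scheme output. By Lemma \ref{lem:loo}(b) and exchangeability, $\Lim n^{-1}\E\|\E[u_t\mid\cD]-u'\|^2$ can be made arbitrarily small, where $u'$ is one of the vectors $u$ of a scheme. The vector $X^\top u'/d$ lies in $\cH$, and $\|X\|\le C\sqrt d$ outside an exponentially rare event. Hence
\[
PB_t=X^\top\E[u_t\mid\cD]/d-\sum_sb_{ts}PB_s\in\cH .
\]
Finally, $\|\Cov(X^\top u_t/d\mid\cD)\|_F\le d^{-2}\|X\|^2\|\Cov(u_t\mid\cD)\|_F$, and $\E\|\Cov(u_t\mid\cD)\|_F^2=o(n^2)$. The covariance of a finite sum is dominated by a constant times the sum of the covariances. This gives the second induction claim.
\end{proof}

Let $A\in\cU$ represent a sequence of estimators $\hat w$, and let $a$ be its projection on $\cH$. Since $PA=A$ and $Pa=a$, Lemma \ref{lem:post} gives
\begin{equation}\label{eq:orth}
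\ip{A-a}{F}=\ip{A-a}{PF}=0\qquad\text{for all }F\in\cK_\eps .
\end{equation}
In particular,
\begin{equation}\label{eq:pyth}
\Lim\Err(\hat w)=\|A-a\|^2+\|a-\beta\|^2 .
\end{equation}
It remains to compare the influences of $A$ and $a$.

\subsection{Trees and energy}

Fix an orthonormal basis $(h_j)$ of $L^2(y,\xi)$ made of bounded functions, and let $\mathrm{He}_l$ be the normalized Hermite polynomials. A \emph{tree} $T$ consists of a root label $j$ and a finite multiset of smaller trees $S$, with multiplicities $n_S$. Define recursively
\[
e_T=\alpha^{-1/2}\,G\Big(h_j(y,\xi)\prod_S\mathrm{He}_{n_S}(\omega(e_S))\Big).
\]
By induction on $t$, the vector $\beta$ and the $e_T$ of height at most $t$ are orthonormal, and their closed span contains the first $t$ iterates of every one-block program. The induction step uses the fact that the $\omega(e_S)$ are independent standard Gaussians, independent of $(y,\xi)$. Thus $\beta$ and the $e_T$ form an orthonormal basis of $\cK$.

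Let $|T|_k$ be the number of vertices of $T$ at depth $k$, the root having depth $1$, and let $|T|=\sum_k|T|_k$. Define the \emph{energies}
\[
\cE_k(F)=\sum_T|T|_k\ip{F}{e_T}^2,\qquad\cE=\sum_{k\ge1}\cE_k .
\]
For regular $f$, the Hermite expansion in the variable $\omega(e_S)$ gives $\sum_Tn_S(T)\ip{Gf}{e_T}^2=\alpha\E\ip{\nabla f}{e_S}^2$. Since $|T|_{k+1}=\sum_Sn_S|S|_k$, it follows that
\begin{equation}\label{eq:chain}
\cE_1(Gf)=\alpha\E f^2,\qquad\cE_{k+1}(Gf)=\alpha\E\,\cE_k(\nabla f).
\end{equation}

The space $\cS=\{F\in\cK:\cE(F)<\infty\}$ is a Hilbert space with squared norm $\ip{F}{\beta}^2+\cE(F)\ge\|F\|^2$. For a scheme with output $B$, write $\Gamma(B)=\Gamma_{kk}$. Comparing \eqref{eq:gamma} with \eqref{eq:chain} gives $\E\Gamma(B)=\cE(B)$.

Let $\cS_0\subset\cH$ be the closure in $\cS$ of the scheme outputs. The matrix $(\Gamma_{tt'})$ is positive semidefinite at every point, so $|\Gamma(B)^{1/2}-\Gamma(B')^{1/2}|\le\Gamma(B-B')^{1/2}$. Therefore $\Gamma^{1/2}$ extends to a $1$-Lipschitz map from $\cS_0$ to $L^2$, and
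\begin{equation}\label{eq:inA}
\big(\|F-\beta\|^2,\ \mathrm{Law}\,\Gamma(F)\big)\in\mathcal A\qquad\text{for every }F\in\cS_0 .
\end{equation}
Closed subspaces are weakly closed. Hence \emph{a limit in $\cU$ of elements of $\cS_0$ with bounded energy lies in $\cS_0$}. We use this fact twice below.

\begin{lemma}\label{lem:closure}
If $f$ is regular over $\cS_0$, then $[f]\in\cS_0$. Moreover, $\hat\beta\in\cS_0$, $\cE_k(\hat\beta)\le q^{k-1}$, and $\Gamma(\hat\beta)=\Gamma_\star(y,\hat\omega)$.
\end{lemma}

\begin{proof}
Approximate $\varphi$ by admissible functions, and then the $F_j$ by scheme outputs. This approximates $f$ in $L^2$ and $\nabla f$ in $L^2(\cS)$. By \eqref{eq:chain}, it approximates $[f]$ in $\cS$, which proves the first claim. Passing to the limit in \eqref{eq:gamma} also gives $\Gamma([f])=\alpha f^2+\alpha\E[(\partial\varphi)^2]\,\Gamma(F)$ when $f=\varphi(y,\omega(F))$.

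Starting from $F_0=0$ and $q_0=0$, define
\[
F_{j+1}=\frac{[\,g_{q_j}(y,\omega(F_j))\,]}{1+\alpha J(q_j)}\in\cS_0,\qquad q_{j+1}=\frac{\alpha J(q_j)}{1+\alpha J(q_j)},\qquad v_j=1-q_j .
\]
Suppose that $\ip{F_j}{\beta}=\|F_j\|^2=q_j$. For $f=g_{q_j}(y,\omega(F_j))$, the right side of \eqref{eq:stein} equals $v_jJ(q_j)+q_jJ(q_j)=J(q_j)$. So the same identities hold at $j+1$. By Lemma \ref{lem:scalar}, $q_j\uparrow q$, and thus $\|\hat\beta-F_j\|^2=q-q_j\to0$. By \eqref{eq:chain},
\[
\cE_1(F_{j+1})=q_{j+1}v_{j+1}\le1,\qquad
\cE_{k+1}(F_{j+1})\le\frac{v_{j+1}^2\,\alpha J(q_j)}{v_j}\,\cE_k(F_j)\le q\,\cE_k(F_j).
\]
Hence $\cE_k(F_j)\le q^{k-1}$ for all $j$. So $\hat\beta\in\cS_0$, and it obeys the same bounds by Fatou's lemma. Finally, $\hat\beta=v[g]$ gives $\Gamma(\hat\beta)=\alpha v^2g^2+\kappa\Gamma(\hat\beta)$.
\end{proof}

\begin{lemma}[Density of schemes]\label{lem:density}
$\cH\cap\cS=\cS_0$.
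\end{lemma}

\begin{proof}
Define $\Theta:\cK\to\cH$ by $\Theta(c\beta+Gf)=[\E(f\mid\cO)]$. This map is bounded, and it is the identity on $\cH$. We show that it sends finite combinations of the $e_T$ into $\cS_0$, and that it is bounded in energy on them.

Let $F=Gf$ be such a combination. Then $f$ is a polynomial in finitely many $\omega(e_S)$, with coefficients that are bounded functions of $(y,\xi)$. Writing $e_S=Gf_S$, we have
\[
e_S=\Theta e_S-\ip{\Theta e_S}{\beta}\beta+N_S,\qquad N_S=G\big(f_S-\E(f_S\mid\cO)\big).
\]
The vectors $N_S$ are orthogonal to $\beta$ and to $\cH$. So the $\omega(N_S)$ are independent of $(\xi,\cO)$. Given $\cO$, the density of $\xi$ is proportional to $p(y\mid\xi)e^{-(\xi-\hat\omega)^2/2v}$. Integrating out these variables shows that $\bar f=\E(f\mid\cO)$ is a regular function of $y$, $\hat\omega$ and the $\omega(\Theta e_S)$, with
\begin{equation}\label{eq:gradbar}
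\nabla\bar f=\E(\Theta\nabla f\mid\cO)+c\,\hat\beta,\qquad c=\Cov(f,\xi\mid\cO)/v .
\end{equation}
By (E3), $c^2\le\E(f^2\mid\cO)/v$. Lemma \ref{lem:closure} and induction on the height give $\Theta F\in\cS_0$.

Put $\lambda_0=1$ and $\lambda_k=(q^{k-1}/v)^{1/2}$ for $k\ge1$. We claim that every such $F$ satisfies
\begin{equation}\label{eq:conv}
\cE_k(\Theta F)^{1/2}\le\sum_{j=1}^k\lambda_{k-j}\,\cE_j(F)^{1/2}.
\end{equation}
For $k=1$ this is Jensen's inequality. For the induction step, \eqref{eq:chain} and \eqref{eq:gradbar} give
\[
\cE_{k+1}(\Theta F)^{1/2}\le\big(\alpha\E\,\cE_k(\Theta\nabla f)\big)^{1/2}+\lambda_k\,\cE_1(F)^{1/2}.
\]
Each value of $\nabla f$ is a finite combination of trees. By the induction hypothesis, Minkowski's inequality and \eqref{eq:chain}, the first term is at most $\sum_{j\le k}\lambda_{k-j}\cE_{j+1}(F)^{1/2}$. This proves \eqref{eq:conv}. Young's inequality now yields $\cE(\Theta F)\le(\sum_k\lambda_k)^2\cE(F)$, and the constant is finite because $q<1$.

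Given an element of $\cH\cap\cS$, apply $\Theta$ to the partial sums of its tree expansion. The images lie in $\cS_0$, have bounded energy, and converge to that element in $\cU$.
\end{proof}

\begin{lemma}\label{lem:finite}
If the estimators have bounded mean influence, then $a\in\cS_0$ and $\cE(a)\le\Lim\mathcal I(\hat w)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the unitary map of $\cU$ that exchanges $z_i$ and $z_i'$ for all $i\in I$, and put $\rho=1-\eps$. On functions of $(\beta,\cD)$, define $T_\rho F=\E[\pi F\mid\beta,\cD]$. This is a self-adjoint contraction, and $T_\rho^2=T_{\rho^2}$.

A program run on $\cD$ and another run on the exchanged data form one program with three blocks. The two runs share only the block $I^c$. By Lemma \ref{lem:loo} and continuity,
\[
\ip{Gf}{\pi Gf'}=\alpha\rho\,\E\big[f(y,\omega)\,f'(y,\omega\circ\pi)\big].
\]
Standard Gaussians $N,N'$ with correlation $c$ satisfy $\E\,\mathrm{He}_l(N)\mathrm{He}_{l'}(N')=\mathbf 1_{l=l'}c^l$. Induction on the height therefore gives $\ip{e_T}{\pi e_{T'}}=\mathbf 1_{T=T'}\rho^{|T|}$. Using this identity for $\rho$ and for $\rho^2$, we find $\|T_\rho e_T-\rho^{|T|}e_T\|^2=0$.

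The $e_T$ are thus orthonormal eigenvectors of the nonnegative operator $1-T_\rho$. By \eqref{eq:orth}, $\ip{A}{e_T}=\ip{a}{e_T}$. Hence
\[
\sum_T(1-\rho^{|T|})\ip{a}{e_T}^2\le\ip{A}{A-T_\rho A}\le\Lim\E\sum_{i\in I}\|\hat w-\hat w_{(i)}\|^2=\eps\Lim\mathcal I(\hat w).
\]
The second step is the Efron--Stein inequality, applied conditionally on $\beta$, $I$ and the samples outside $I$. Divide by $\eps$, let $\eps\to0$, and apply Lemma \ref{lem:density}.
\end{proof}

\subsection{Measuring influences along the directions of a scheme}

Fix a scheme with output $B=B_k$, and fix $\delta>0$. Write $\Gamma_i=\Gamma_{kk}(y_i,r_{\cdot i})$. Consider the two-block program that uses the same functions $\varphi_t$ on $I^c$ and zero on $I$, and call its iterates $B_t^\eps$. For $i\in I$, its linearization \eqref{eq:tangent} has the form $\dot B_k^l=M_lx_i/\sqrt d$. The matrices $M_l$ depend only on the samples outside $I$. We set them to zero on the exponentially rare event $\|X_{I^c}\|>(2+\sqrt\alpha)\sqrt d$, so that their norms are bounded.

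For $i\in I$, put $r_i^\eps=(\ip{x_i}{B^\eps_t})_t$. For an estimator $A=\hat w$, define
\[
U_i=\frac{\sqrt n}d\sum_l\frac{\varphi_l}{\sqrt{\Gamma_{kk}+\delta}}(y_i,r_i^\eps)\;M_lx_i,\qquad
s_i(A)=\sqrt n\,\ip{U_i}{\hat w-\hat w_{(i)}} .
\]
Then $|s_i(A)|\le\|U_i\|\sqrt{\DF_i}$. Write $\Av[Y_i]=\Lim(\eps n)^{-1}\E\sum_{i\in I}Y_i$. When $Y_i$ does not depend on the marks, this is the limiting average over all samples.

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[(a)] As $\eps\to0$, each of the following tends to zero in mean square under $\Av$:
\[
r_i^\eps-r_{\cdot i},\qquad \|U_i\|^2-\frac{\Gamma_i}{\Gamma_i+\delta},\qquad s_i(B)-\frac{\Gamma_i}{\sqrt{\Gamma_i+\delta}} .
\]
\item[(b)] For each admissible $h$, there is $W\in\cK_\eps$ such that $\Av[h(y_i,r_i^\eps)s_i(A)]=\ip{W}{A}$ for all estimators with bounded error and bounded mean influence.
\item[(c)] For all estimators with bounded error, $\Av[s_i(A)^2\wedge1]\le C(\|A\|^2+\Av\|\hat w_{(i)}\|^2)$. The constant $C$ does not depend on the estimator.
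\end{enumerate}
\end{lemma}

\begin{proof}
(a) Run the scheme and the two-block program side by side. Lemma \ref{lem:loo}, with \eqref{eq:K} and \eqref{eq:lin}, expresses the three limits through the recursions \eqref{eq:se} and \eqref{eq:K}. By induction on the step, all their constants are continuous in $\eps$. At $\eps=0$ the two runs have the same state evolution variables. The claim then follows from $\Gamma_{kk}=\alpha\sum_{l,l'}\varphi_l\varphi_{l'}K_{kk}^{ll'}$.

(b) Let $h_i=h(y_i,r_i^\eps)$ and $\chi_l=h\varphi_l/\sqrt{\Gamma_{kk}+\delta}$. Let $\E_0$ denote expectation given $\beta$, $I$ and the samples outside $I$. The vector $\bar U=\E_0[h_iU_i]$ does not depend on $i\in I$. It has norm $O(n^{-1/2})$, because $\|\E_0[x_i\chi_l]\|\le\|\chi_l\|_\infty$. By the bound on the mean influence, replacing $h_iU_i$ with $h_iU_i-\bar U$ changes the average by $O(n^{-1/2})$. The centered vector is orthogonal in $L^2$ to $\hat w_{(i)}$, which does not depend on $z_i$. So the identity holds with
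\[
W=\frac1{\eps\sqrt n}\sum_{i\in I}(h_iU_i-\bar U)
=\frac1\eps\sum_lM_l\Big(\frac1d\sum_{i\in I}x_i\chi_l(y_i,r_i^\eps)-\frac{|I|}d\,\E_0[x_i\chi_l]\Big).
\]

We check that $W\in\cK_\eps$. The first term in parentheses is a combination of program iterates. By Gaussian integration by parts in the directions orthogonal to $\beta$, the second is a combination of $\beta$ and the $B_t^\eps$. Its coefficients are continuous functions of their Gram matrix, so they converge to constants. Both terms therefore lie in $\cK_\eps$.

By \eqref{eq:tangent}, $M_l$ is a polynomial in matrices $X^\top\mathrm{diag}(\chi)X/d$, where $\chi$ vanishes on $I$ and is an admissible function of the program variables on $I^c$. Such a matrix maps an iterate $B'_t$ of any program to $X^\top(\chi\cdot(r'_t+u'_t))/d$. This vector lies in $\cK_\eps$, as one sees by truncating $r'_t$ smoothly. After the cutoff on $\|X_{I^c}\|$, these matrices act as bounded operators on $\cU$. Hence they preserve $\cK_\eps$, and $W\in\cK_\eps$.

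(c) We have $|s_i(A)|\le C\sum_l(|\ip{x_i}{M_l^\top\hat w}|+|\ip{x_i}{M_l^\top\hat w_{(i)}}|)$. For the first terms, sum the squares over $i$ and use $\|X\|\le C\sqrt d$, which fails with vanishing probability. For the second, use the independence of $x_i$ and $M_l^\top\hat w_{(i)}$.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:finite}, $a\in\cS_0$. We take $\mathsf e=\|a-\beta\|^2$ and $\nu=\mathrm{Law}\,\Gamma(a)$. This pair lies in $\mathcal A$ by \eqref{eq:inA}, and \eqref{eq:pyth} gives the bound on the error.

Fix a scheme output $B$ and an admissible $h\ge0$, and take $W$ from Lemma \ref{lem:test}(b). For every scheme output $F$, that lemma and the Cauchy--Schwarz inequality give
\[
|\ip{W}{F}|\le\|h\|_\infty\,(\Av\|U_i\|^2)^{1/2}\,\cE(F)^{1/2}.
\]
This bound extends to all $F\in\cS_0$, and in particular to $F=a-B$. By \eqref{eq:orth}, $\ip{W}{A}=\ip{W}{B}+\ip{W}{a-B}$. Hence
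\[
\Av\big[h_i\|U_i\|\sqrt{\DF_i}\big]\ge\Av[h_is_i(B)]-\|h\|_\infty(\Av\|U_i\|^2)^{1/2}\cE(a-B)^{1/2}.
\]
Let $\eps\to0$, using Lemma \ref{lem:test}(a) and the bound on the mean influence. Then let $\delta\to0$. We obtain
\begin{equation}\label{eq:key}
\Av\Big[h(y_i,r_{\cdot i})\big(\sqrt{\DF_i}-\sqrt{\Gamma_i}\big)\Big]\ge-\|h\|_\infty\,\cE(a-B)^{1/2}.
\end{equation}

Suppose first that $\psi$ is smooth, constant near $0$, and has bounded derivative. Then $h=\psi'(\sqrt{\Gamma_{kk}})$ is admissible. By convexity and \eqref{eq:key},
\[
\Lim\mathcal I_\Psi(\hat w)\ge\E\,\psi\big(\sqrt{\Gamma(B)}\big)-\|\psi'\|_\infty\,\cE(a-B)^{1/2}.
\]
Letting $B\to a$ in $\cS_0$ gives $\Lim\mathcal I_\Psi(\hat w)\ge\int\Psi\,d\nu$. Every convex nondecreasing $\psi$ is a pointwise limit from below of such functions, so Fatou's lemma gives the general case. Since $\Lim\le\limsup$, the proof is complete. \qed

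\section{Proofs of the consequences}

By \eqref{eq:value} and the definition of $\cS_0$,
\begin{equation}\label{eq:R}
R(\mu)=\min_{F\in\cS_0}\big\{\|F-\beta\|^2+\mu\,\cE(F)\big\}.
\end{equation}
The minimum is attained because the objective is a coercive quadratic function on a Hilbert space.

\subsection{Proof of Proposition \ref{prop:linear} and Remark \ref{rem:ridge}}

Let $[f]$ be a scheme output, and put $F=-\E\nabla f\in\cS_0$ and $\mu'=\mu/(1+\mu)$. Here $(y,\omega)$ is jointly Gaussian. Integration by parts conditionally on $y$ shows that the projection of $f$ on linear functions of $(y,\omega)$ is $\theta y-\omega(F)$ for some $\theta\in\R$. Hence $\E f^2\ge\theta^2\sigma^2+\|\theta\beta-F\|^2$, and \eqref{eq:stein} gives $\ip{[f]}{\beta}=\alpha\theta$. By Jensen's inequality, $\E\,\cE(\nabla f)\ge\cE(F)$. Using \eqref{eq:chain}, and then \eqref{eq:R} rescaled by $\theta$,
\begin{align*}
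\|[f]-\beta\|^2+\mu\,\cE([f])&=(1-\alpha\theta)^2+\alpha(1+\mu)\big(\E f^2+\mu'\,\E\,\cE(\nabla f)\big)\\
&\ge(1-\alpha\theta)^2+\alpha(1+\mu)\theta^2\big(\sigma^2+R(\mu')\big).
\end{align*}
Equality holds for $f=\theta(y-\omega(F'))$, where $F'$ attains $R(\mu')$. For this choice, $[f]\in\cS_0$ by Lemma \ref{lem:closure}. Minimizing over $\theta$ gives \eqref{eq:cf}, with optimal step size $\theta=(1-R(\mu))/\alpha$.

Every solution of \eqref{eq:cf} with values in $(0,1]$ is at least $\sigma^2/(\sigma^2+\alpha)$. For any $c>0$, the map $x\mapsto(\sigma^2+x)/(\sigma^2+x+c)$ contracts $(0,1]$ by a factor $1/(1+\sigma^2)$ in the metric $|\log x-\log x'|$. This gives uniqueness and geometric convergence.

For the remark, take $\alpha=1$. Iterate \eqref{eq:cf} along $\mu=1,\frac12,\dots,\frac1k$, and use $R\le1$ at the last step. This gives
\[
\liminf_{\sigma\to0}\frac1{R(1)}\ge1+\frac12+\dots+\frac1{k+1}\qquad\text{for every }k,
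\]
so $R(1)\to0$.

For ridge regression, let $V=\lim n^{-1}\mathrm{tr}(X^\top X/n+\lambda I_d)^{-1}$ and $\theta=V/(1+V)\in(0,1)$. The Marchenko--Pastur equation is $\lambda V+\theta=1$. Differentiating in $\lambda$ gives $n^{-1}\mathrm{tr}(X^\top X/n+\lambda I_d)^{-2}\to V^2/(1-\theta^2)$. The bias--variance decomposition \citep{dw} and the Sherman--Morrison formula then give
\[
\Err\to\mathsf e=\frac{(1-\theta)^2+\theta^2\sigma^2}{1-\theta^2},\qquad\mathcal I\to\frac{\theta^2(\sigma^2+\mathsf e)}{1-\theta^2}.
\]
The sum is at least its value at $\sigma=0$, which is $(1+\theta)^{-2}\ge1/4$. \qed

\subsection{Proof of Proposition \ref{prop:M}}

Suppose that $\Err+\mu\mathcal I\to R(\mu)$ along a subsequence, and work along it. By \eqref{eq:pyth} and Lemma \ref{lem:finite}, $A=a$, and $a$ attains the minimum in \eqref{eq:R}. Write $a=[f]$, $\omega_a=\omega(a)$ and $m=\ip{a}{\beta}$.

\paragraph{The form of $f$ ---} We recall the argument of \citet{elkaroui}. Write $L'_i=\partial_rL(\ip{x_i}{\hat w},y_i)$. Subtracting the two stationarity conditions gives
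\[
\bar H(\hat w-\hat w_{(i)})=-\frac{L_i'x_i+\lambda\hat w_{(i)}}n,\qquad\bar H=\frac1n\sum_{j\ne i}\bar c_jx_jx_j^\top+\lambda I_d,
\]
where $\bar c_j$ is the average of $\partial_r^2L$ between the two fitted values of sample $j$. Define $H_i$ in the same way, with $c_j=\partial_r^2L(\ip{x_j}{\hat w_{(i)}},y_j)$. This matrix is independent of $x_i$.

We have $\|\bar c-c\|_2=O_P(1)$ and $\max_{j\ne i}|x_j^\top H_i^{-1}x_i|=O_P(\sqrt{n\log n})$. The resolvent identity then gives $x_i^\top(\bar H^{-1}-H_i^{-1})x_i/n\to0$. The full Hessian $H$ satisfies $\|H-H_i\|_F=O_P(1)$. By concentration of Gaussian quadratic forms,
\[
\ip{x_i}{\hat w}-\ip{x_i}{\hat w_{(i)}}=-V_nL_i'+o_P(1),\qquad V_n=\mathrm{tr}\,H^{-1}/n,
\]
and $V_n$ is bounded and does not depend on $i$.

Now approximate $A$ by schemes and use Lemma \ref{lem:loo}. The empirical law of $(y_i,\ip{x_i}{\hat w_{(i)}},\ip{x_i}{\hat w})$ converges in probability to the law of $(y,\omega_a,\omega_a+f)$, when tested against bounded functions that are uniformly Lipschitz in the last two variables. By compactness, there is a constant $V\ge0$ such that $f=-V\partial_rL(\omega_a+f,y)$. Since $L$ is convex, it follows that $f=\varphi(y,\omega_a)$ for an admissible $\varphi$. Primes below denote derivatives in $\omega_a$.

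\paragraph{The optimality condition ---} Put $N=\hat\beta-a$. Minimality gives $\mu\,\cE(a,F)=\ip{N}{F}$ for all $F\in\cS_0$, where $\cE(\cdot,\cdot)$ is the bilinear form associated with $\cE$. Since $\hat\beta\ne0$, we have $a\ne0$. Taking $F=a$ gives $m-\|a\|^2=\mu\,\cE(a)>0$. As $\|a\|^2\ge m^2$, we get $m<1$, and also $N\ne0$.

Next take $F=[\chi]$, where $\chi$ is a regular function of $(y,\omega_a,\hat\omega)$. By \eqref{eq:chain}, $\cE(a,[\chi])=\alpha\E f\chi+\alpha\E[\varphi'\,\cE(a,\nabla\chi)]$. Applying the optimality condition both to $[\chi]$ and to $\nabla\chi$, we get
\begin{equation}\label{eq:EL}
(1-m)\E g\chi-(1+\mu)\E f\chi=\E\big[\varphi'\ip{N}{\nabla\chi}\big].
\end{equation}

Suppose first that $a=c\hat\beta$. Then $c\notin\{0,1\}$, $f=cvg$ and $\varphi'=v\,\partial_\omega g_q$. For $\chi=\hat\omega$, the left side of \eqref{eq:EL} vanishes, because $\E[g\mid\hat\omega]=0$. The right side equals $-vJ(q)(1-c)q\ne0$, a contradiction.

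Otherwise $(\omega_a,\hat\omega)$ is nondegenerate. Integrating by parts in \eqref{eq:EL} shows that, for almost every $y$ and all $(\omega_a,\hat\omega)$,
\[
(1-m)g-(1+\mu)\varphi=\varphi'\cdot(\hat\omega-\omega_a)-\ip{N}{a}\varphi''-\ip{N}{\hat\beta}\varphi'g .
\]
Differentiating in $\hat\omega$ gives
\[
\big(1-m+\ip{N}{\hat\beta}\varphi'(y,\omega_a)\big)\,\partial_\omega g_q(y,\hat\omega)=\varphi'(y,\omega_a).
\]
Since $\varphi(y,\cdot)$ is bounded, $\varphi'$ tends to zero along some sequence of values of $\omega_a$. As $m<1$, this forces $\partial_\omega g_q=0$. Then $J(q)=0$, which contradicts $q>0$. \qed

\subsection{Proof of Theorem \ref{thm:bayes}}

The excess of an error over the Bayes error is the mean squared distance to $\E[\beta\mid\cD]$. The hypotheses therefore give $A=\hat\beta$, and $\Av\|\hat w_{(i)}-F^{(i)}\|^2=\|\hat\beta-F\|^2$ for every scheme output $F$.

Fix $B$, $\delta$ and $\eps$ as in Lemma \ref{lem:test}. Part (c) of that lemma, applied to $A-F$, and the Cauchy--Schwarz inequality give
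\[
\Av\big[|s_i(A)-s_i(F)|^2\wedge1\big]\le2C\|\hat\beta-F\|^2,\qquad
\Av|s_i(F)-s_i(B)|\le(\Av\|U_i\|^2)^{1/2}\cE(F-B)^{1/2}.
\]
By Lemma \ref{lem:closure}, we may let $F\to\hat\beta$ in $\cS_0$. Since $C$ does not depend on $F$, we obtain
\[
\Av\big[|s_i(A)-s_i(B)|\wedge1\big]\le(\Av\|U_i\|^2)^{1/2}\,\cE(\hat\beta-B)^{1/2}.
\]
Recall that $s_i(A)\le\|U_i\|\sqrt{\DF_i}$ and that $\Gamma_i$ is bounded. Let $\eps\to0$ and then $\delta\to0$. By Lemma \ref{lem:test}(a),
\[
\Av\big[(\sqrt{\Gamma_i}-\sqrt{\DF_i})_+\wedge1\big]\le\cE(\hat\beta-B)^{1/2}.
\]

Now let $B\to\hat\beta$ in $\cS_0$. Then $\Gamma(B)^{1/2}\to\Gamma_\star(y,\hat\omega)^{1/2}$ in $L^2$. By Lemma \ref{lem:scalar}, $\Gamma_\star^{1/2}$ is Lipschitz in $\omega$, uniformly in $y$. By Lemma \ref{lem:loo}, $\Av[(\ip{x_i}{\hat w_{(i)}}-r_{k,i})^2]=\|\hat\beta-B\|^2\to0$. We may therefore replace $\Gamma_i$ by $\Gamma_\star(y_i,\ip{x_i}{\hat w_{(i)}})$, and conclude that
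\[
\Av\Big[\Big(\Gamma_\star\big(y_i,\ip{x_i}{\hat w_{(i)}}\big)^{1/2}-\DF_i^{1/2}\Big)_+\wedge1\Big]=0 .
\]
This holds for every ultrafilter, so the ordinary limit is zero. The lower bound follows, since the values of $\Gamma_\star$ are tight.

For the last claim, take scheme outputs $B\to\hat\beta$ in $\cS_0$. Their limiting errors, with or without one sample, tend to $v$, and $\E|\Gamma(B)-\Gamma_\star(y,\omega(B))|\to0$. By Lemma \ref{lem:loo}, it suffices to move through these schemes slowly enough as $d\to\infty$. \qed

\end{document}
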